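\documentclass[11pt]{article}
\usepackage[lmargin=3cm,rmargin=3cm,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Oi}{\Omega_i}
\newcommand{\Oj}{\Omega^j}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Multi-Task Differential Privacy on Arbitrary Task-User Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
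We consider $m$ convex learning tasks that share $n$ users, under user-level differential privacy. A bipartite graph records who contributes to which task, and this graph is itself private. Krichene et al.\ (2023) bounded the excess empirical risk when the task sizes are public and the graph is random. They left general graphs open.

We determine the minimax risk of \emph{every} graph up to a universal constant, for both convex and strongly convex losses. One polynomial-time algorithm, whose only public information about the graph is the task sizes, attains this risk on all graphs. The matching lower bound holds even for algorithms designed for the given graph. On random graphs, we improve the earlier convex rate by a factor that can be polynomial in $m$. For convex losses in dimension $d$ we also remove the need for public task sizes, at the cost of a factor $\sqrt{1+\log(m)/d}$, and we prove that this factor is necessary.
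\end{abstract}

\section{Introduction}

One person's data is often used to fit many models. In a recommender system, for instance, each rating affects the representation of a different item. User-level differential privacy (DP)~\citep{dwork2006,dwork2014} limits the combined influence of a person on all of these models, so the models compete for that person's privacy budget.

\citet{krichene2023} formalized the problem as follows. A graph $\Omega\subseteq[m]\times[n]$ contains $(i,j)$ when user $j$ gives an example $x_{ij}$ to task $i$. Task $i$ has a set $\Oi$ of $n_i$ users and a parameter $\theta_i\in\Ccal\subseteq\Rbb^d$. One has to minimize
\begin{equation}
L(\theta)=\sum_{i=1}^m L_i(\theta_i),\qquad L_i(\theta_i)=\sum_{j\in\Oi}\ell(\theta_i;x_{ij}),
\end{equation}
while protecting both the examples and the graph. Their main result (Theorem~4.2; we use the numbering of the arXiv version) assumes that the $n_i$ are public and that each $\Oi$ is drawn uniformly at random. For $\Gamma$-Lipschitz losses and R\'enyi privacy budget $\beta$, it bounds the excess risk by
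\begin{equation}\label{eq:old}
\tilde\Ocal\Big(\Gamma\|\Ccal\|\sqrt{\frac{md}{n\beta}}\sum_i n_i^{1/2}\Big)
\qquad\text{and}\qquad
\tilde\Ocal\Big(\frac{\Gamma^2dm^2}{\lambda n\beta}\Big)
\end{equation}
in the convex and $\lambda$-strongly convex cases, respectively.

The random model makes all users statistically alike. It excludes very active users, and communities that concentrate on a few tasks. On a general graph, the right noise level for a task depends on how much budget its users need elsewhere, and this is private information. We show that it can be learned privately, at the cost of only a constant factor in the risk.

\subsection{Contributions}
\begin{enumerate}
\item We define a combinatorial quantity $\Phi_\gamma(\Omega)$, with $\gamma=0$ for convex and $\gamma=1$ for strongly convex losses. Given the task sizes, our algorithm has excess risk $\Ocal(\Gamma\|\Ccal\|\Phi_0(\Omega))$, respectively $\Ocal(\Gamma^2\Phi_1(\Omega)/\lambda)$, on every graph (Theorem~\ref{thm:main}). No logarithmic factors are hidden.
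\item We prove a matching lower bound for every graph, every dimension, every $\beta\le1$ and every private algorithm (Theorem~\ref{thm:lower}).
\item We evaluate $\Phi_\gamma$ on random graphs (Theorem~\ref{thm:random}). In the convex case the right task weights scale as $n_i^{-1/3}$, in place of the $n_i^{-1/4}$ behind~\eqref{eq:old}, and the gain can be a factor $m^{1/6}$.
\item For convex losses without public task sizes, we show that the best possible ratio to the minimax risk of the graph is $\Theta(\sqrt{1+\log(m)/d})$ (Theorem~\ref{thm:nocounts}).
\end{enumerate}

\subsection{Related Work}
The closest work is that of \citet{krichene2023}. We take from it the model, and the idea of dividing a user's budget by weighting the loss in noisy gradient descent~\citep{bassily2014}. Its authors write a convex program for the best task weights on a given graph, and suggest solving it privately as future work. Our algorithm is within a constant of the bound given by the exact solution of that program, and can be polynomially better. We know of no earlier guarantee of this kind, nor of a lower bound for general task-user graphs.

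The trade-off between noise and the bias of bounding contributions has been studied for a single task~\citep{amin2019,epasto2020,rameshwar2025} and for histograms~\citep{liu2023}, where the benchmark is the best common contribution bound. Coordinate-dependent noise for mean estimation is studied by \citet{aumuller2023} and \citet{nikolov2023}; the Lagrangian calculation behind our exponent $1/3$ is of the same kind as in the former. Other lines of work treat one task with many examples per user~\citep{levy2021,lowy2026}, one task per user~\citep{aliakbarpour2024}, or examples owned by several users~\citep{ganesh2025,bobocea2026}.

Our algorithm publishes noisy aggregates, from which each user computes her own allocation. This is the billboard method of \citet{hsu2014}, which \citet{hsu2016} and \citet{huang2018} applied to convex and packing programs. In our setting the published quantities are the noise levels themselves, and each is measured with noise proportional to its current value. This is what makes the guarantee purely multiplicative.

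The lower bound is a fingerprinting argument~\citep{bun2014,dwork2015} in its score form~\citep{cai2023,kamath2022}, with the squared-cosine prior familiar from the van Trees inequality~\citep{gill1995}. What we add is a distribution of dependent examples, built from a fixed point of our allocation rule. The necessity of the logarithm in Theorem~\ref{thm:nocounts} comes from the hardness of private selection~\citep{steinke2017}, which we prove by the information argument of \citet{bun2016}.

\section{Preliminaries}
\subsection{Notation}
For $F\subseteq[m]\times[n]$, write $F_i=\{j:(i,j)\in F\}$ and $F^j=\{i:(i,j)\in F\}$, so that $n_i=|\Oi|$. The numbers $m,n,d$ are public, and a user may have no data. Utility statements assume $n_i\ge1$ for all $i$; privacy statements assume nothing about $\Omega$. We write $\|\cdot\|$ for the Euclidean norm, $\|\Ccal\|$ for the diameter of $\Ccal$, $\Pi_\Ccal$ for the projection onto $\Ccal$, and $\theta^*$ for a minimizer of $L$ on $\Ccal^m$. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants.

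\begin{assumption}\label{as:loss}
The set $\Ccal$ is closed and convex. For every $x$, the loss $\ell(\cdot;x)$ is convex and has a subgradient $\nabla\ell$ of norm at most $\Gamma$ at every point of $\Ccal$. In the case $\gamma=0$, $\Ccal$ is bounded and we set $\Lambda_0=\Gamma\|\Ccal\|$. In the case $\gamma=1$, $\ell(\cdot;x)$ is $\lambda$-strongly convex and we set $\Lambda_1=\Gamma^2/\lambda$.
\end{assumption}

\subsection{User-Level Differential Privacy}
\begin{definition}[\citealp{bun2016,mironov2017}]
An algorithm $\mathcal A$ is \emph{$\beta$-private} if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\beta$ for all $\alpha>1$, whenever $D$ and $D'$ differ by adding or removing all the examples of one user. Here $D_\alpha$ is the R\'enyi divergence.
\end{definition}
This is zero-concentrated DP, the guarantee used by \citet{krichene2023}. We need three facts from \citet{bun2016}. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $L_2$ sensitivity $s$ is $s^2/(2\sigma^2)$-private. Budgets add under adaptive composition. If two data sets differ by adding $k$ users, the outputs are within KL divergence $k^2\beta$. Throughout,
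\[
0<\beta\le1,\qquad \rho=\sqrt{\beta/d}.
\]

\section{Budget allocation via prices}
An \emph{allocation} consists of noise levels $r\in[1,\infty)^m$ and fractions $a\in[0,1]^\Omega$ such that
\begin{equation}\label{eq:alloc}
\sum_{i\in\Oj}(a_{ij}/r_i)^2\le\rho^2\qquad\text{for all }j.
\end{equation}
Task $i$ will be trained on $\sum_j a_{ij}\ell(\cdot;x_{ij})$, with noise proportional to $r_i$. It therefore loses a mass $b_i=\sum_{j\in\Oi}(1-a_{ij})$ of examples. We compare our allocation with the following benchmark, in which one number bounds both the noise and the lost mass of a task.

\begin{definition}\label{def:phi}
A vector $u\in(0,\infty)^m$ is \emph{feasible} for $\Omega$ if some set $F\subseteq\Omega$ of kept examples satisfies
\[
n_i-|F_i|\le u_i\quad\text{for all }i,\qquad\qquad \sum_{i\in F^j}u_i^{-2}\le\rho^2\quad\text{for all }j.
\]
We set $\Phi_\gamma(\Omega)=\min\big\{\sum_i u_i^{1+\gamma}/n_i^\gamma: u\text{ is feasible}\big\}$.
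\end{definition}
Considering whether $F_i$ is empty shows that every feasible $u$ satisfies
\begin{equation}\label{eq:floor}
u_i\ge\min(n_i,1/\rho)\ge1.
\end{equation}

\subsection{Computing the Allocation}
Let $\hat n_i>0$ be public estimates of the task sizes. Given levels $r\in(0,\infty)^m$, define the \emph{importance} of task $i$ as $h_i=(r_i/\hat n_i)^\gamma$. The \emph{price} of user $j$ is the smallest $p_j\ge0$ with $\sum_{i\in\Oj}h_i/(p_j+h_ir_i^2)\le\rho^2$. Set
\begin{equation}\label{eq:response}
a_{ij}(r)=\frac{h_ir_i^2}{p_j+h_ir_i^2},\qquad q_{ij}(r)=1-a_{ij}(r),\qquad Q_i(r)=\sum_{j\in\Oi}q_{ij}(r).
\end{equation}
A user who can afford all her tasks has price zero and contributes fully. Otherwise she withholds a fraction $q_{ij}$ of each example, and $Q_i$ is the total withheld from task $i$. The inequality defining $p_j$ is an equality when $p_j>0$, so
\begin{equation}\label{eq:id}
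\sum_{i\in\Oj}\frac{a_{ij}(r)}{r_i^2}\le\rho^2,\qquad
h_ir_i^2\,q_{ij}(r)=p_j\,a_{ij}(r),\qquad
\sum_{i\in\Oj}h_iq_{ij}(r)=p_j\rho^2.
\end{equation}

Algorithm~\ref{alg:alloc} starts with low noise everywhere, and raises $r_i$ at a rate proportional to $Q_i$. The vector $Q$ can have large sensitivity. However, $Q_i=n_i-\sum_ja_{ij}(r)$, and the sensitivity of the last sum is controlled by~\eqref{eq:id}. This is where the task sizes are used. The parameter $\kappa\in(0,1]$ is a universal constant, fixed in the proof of Theorem~\ref{thm:alloc}. Proofs are given in the appendices.

\begin{algorithm}[t]
\caption{Allocation by ascending noise levels}\label{alg:alloc}
\begin{algorithmic}[1]
\STATE {\bf Inputs}: graph $\Omega$, size estimates $\hat n$, exponent $\gamma$, budget $\beta$.
\STATE $T\leftarrow n$; \ $r_i^{(1)}\leftarrow1$ and $S_i^{(0)}\leftarrow0$ for all $i$
\FOR{$1\le t\le T$, for all tasks $i$ in parallel}
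\STATE $\hat Q_i^{(t)}\leftarrow\hat n_i-\sum_{j\in\Oi}a_{ij}(r^{(t)})+r_i^{(t)}\sqrt{T/d}\;\xi_i^{(t)}$, with $\xi_i^{(t)}\sim\mathcal N(0,1)$
\STATE $S_i^{(t)}\leftarrow S_i^{(t-1)}+\hat Q_i^{(t)}/T$; \quad $r_i^{(t+1)}\leftarrow\max(r_i^{(t)},\kappa S_i^{(t)})$
\ENDFOR
\STATE {\bf Return} $r=r^{(T+1)}$ and $a_{ij}=\frac1T\sum_{t=1}^T a_{ij}(r^{(t)})$
\end{algorithmic}
\end{algorithm}

The fractions $a_{ij}$ are never published. We say that a procedure \emph{allocates privately} if it releases a $\beta/2$-private transcript and always returns an allocation, in which $r$ is a function of the transcript and $(a_{ij})_{i\in\Oj}$ is a function of the transcript and $\Oj$.

\begin{theorem}[Privacy guarantee of Algorithm~\ref{alg:alloc}]\label{thm:priv}
For all $\Omega$ and all fixed $\hat n$, Algorithm~\ref{alg:alloc} allocates privately, with transcript $(\hat Q^{(t)})_{t\le T}$.
\end{theorem}

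\begin{theorem}[Utility guarantee of Algorithm~\ref{alg:alloc}]\label{thm:alloc}
For every $\Omega$ and every feasible $u$,
\[
\Exp\sum_{i}\frac{r_i^{1+\gamma}+b_i^{1+\gamma}}{\hat n_i^\gamma}\le C\sum_i\frac{u_i^{1+\gamma}+|\hat n_i-n_i|^{1+\gamma}}{\hat n_i^\gamma}.
\]
\end{theorem}

\subsection{Training with an Allocation}
Algorithm~\ref{alg:gd} is weighted noisy gradient descent. Since the fractions vary within a task, its minimizer is biased, and the next theorem accounts for this.

\begin{algorithm}[t]
\caption{Noisy gradient descent with an allocation}\label{alg:gd}
\begin{algorithmic}[1]
\STATE {\bf Inputs}: data, allocation $(r,a)$, fixed $\theta_i^{(1)}\in\Ccal$, and $\hat n$ if $\gamma=1$.
\STATE $T\leftarrow n^2$; \ $\eta_i^{(t)}\leftarrow\|\Ccal\|/(\Gamma r_iT)$ if $\gamma=0$; \ $\eta_i^{(t)}\leftarrow8/(\lambda\hat n_i(t+1))$ if $\gamma=1$
\FOR{$1\le t\le T$, for all tasks $i$ in parallel}
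\STATE $g_i^{(t)}\leftarrow\sum_{j\in\Oi}a_{ij}\nabla\ell(\theta_i^{(t)};x_{ij})+\Gamma r_i\sqrt{T/d}\;\xi_i^{(t)}$, with $\xi_i^{(t)}\sim\mathcal N(0,I_d)$
\STATE $\theta_i^{(t+1)}\leftarrow\Pi_\Ccal[\theta_i^{(t)}-\eta_i^{(t)}g_i^{(t)}]$
\ENDFOR
\STATE {\bf Return} $\hat\theta=\sum_{t\le T}t^\gamma\theta^{(t)}\big/\sum_{t\le T}t^\gamma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and utility guarantees of Algorithm~\ref{alg:gd}]\label{thm:gd}
Under Assumption~\ref{as:loss}, a procedure that allocates privately, followed by Algorithm~\ref{alg:gd}, is $\beta$-private. Moreover, if $\gamma=0$, or if $\gamma=1$ and $n_i/2\le\hat n_i\le2n_i$, then conditionally on the allocation,
\[
\Exp[L_i(\hat\theta_i)]-L_i(\theta_i^*)\le C\Lambda_\gamma\,\frac{r_i^{1+\gamma}+b_i^{1+\gamma}}{n_i^\gamma}.
\]
\end{theorem}

\section{Optimal Risk on Every Graph}
Combining the three preceding theorems, with $u$ a minimizer in Definition~\ref{def:phi}, proves our main upper bound.

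\begin{theorem}[Privacy-utility trade-off on an arbitrary graph]\label{thm:main}
Under Assumption~\ref{as:loss}, Algorithm~\ref{alg:alloc} followed by Algorithm~\ref{alg:gd} is $\beta$-private. If $\hat n_i=n_i$ for all $i$, then for every graph $\Omega$ and all examples,
\[
\Exp[L(\hat\theta)]-L(\theta^*)\le C\Lambda_\gamma\Phi_\gamma(\Omega).
\]
For other estimates (within a factor $2$ of the $n_i$ if $\gamma=1$), the bound holds with $\Phi_\gamma(\Omega)$ replaced by $\Phi_\gamma(\Omega)+\sum_i|\hat n_i-n_i|^{1+\gamma}/n_i^\gamma$.
\end{theorem}
The algorithm uses polynomially many subgradient evaluations, projections and one-dimensional root findings. No algorithm improves on its guarantee by more than a constant, on any graph.

\begin{theorem}[Lower bound for every graph]\label{thm:lower}
Fix $d$, $\gamma$, $\Gamma$, and the diameter (if $\gamma=0$) or $\lambda$ (if $\gamma=1$). There are a ball $\Ccal$ and a loss satisfying Assumption~\ref{as:loss} with these parameters such that the following holds. For every graph $\Omega$ and every $\beta$-private algorithm, which may depend on $\Omega$, some data set with graph $\Omega$ has
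\[
\Exp[L(\hat\theta)]-L(\theta^*)\ge c\Lambda_\gamma\Phi_\gamma(\Omega).
\]
\end{theorem}

We now relate these bounds to those of \citet{krichene2023}.

\paragraph{Best task weights} Their program~(9) optimizes over weights $\omega$ with $\sum_{i\in\Oj}\omega_i^2\le\beta$ for all $j$. For any such $\omega$, the vector $u_i=\sqrt d/\omega_i$ is feasible with $F=\Omega$. Hence
\[
\Phi_0(\Omega)\le\sqrt d\sum_i\frac1{\omega_i}\le\sqrt{md\sum_i\omega_i^{-2}},\qquad\Phi_1(\Omega)\le d\sum_i\frac1{\omega_i^2n_i}.
\]
The right-hand sides are the bounds of their Theorem~3.12. So Theorem~\ref{thm:main} matches the best weights chosen with full knowledge of the graph. It can also be much stronger. Take tasks of equal size, disjoint except for one user who belongs to all of them. That user forces $\sum_i\omega_i^{-2}\ge m^2/\beta$, whereas dropping her makes $u_i=1/\rho$ feasible. The gain is a factor $\sqrt m$ for $\gamma=0$ and $m$ for $\gamma=1$.

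\paragraph{Ridge regression} Consider the loss $(\theta\cdot x-y)^2+\lambda\|\theta\|^2$, under their conditions $\|x\|\le\Gamma_x$, $|y|\le\Gamma_x\Gamma_*$ and $\|\theta_i^*\|\le\Gamma_*$. The normal equations also give $\|\theta_i^*\|\le\Gamma_x^2\Gamma_*/\lambda$. On the ball of radius $\Gamma_*\min(1,\Gamma_x^2/\lambda)$, gradients have norm at most $6\Gamma_x^2\Gamma_*$. Theorem~\ref{thm:main} thus gives expected excess risk $\Ocal(\Gamma_x^4\Gamma_*^2\Phi_1(\Omega)/\lambda)$ on every graph.

\paragraph{Random graphs} Define
\[
V_0=\sqrt{\frac d\beta}\Big(m+\frac1{\sqrt n}\Big(\sum_in_i^{1/3}\Big)^{3/2}\Big),\qquad
V_1=\frac d\beta\Big(\sum_i\frac1{n_i}+\frac{m^2}n\Big).
\]
Let $\mu=(1+\gamma)/(3+\gamma)$, $Z=\sum_in_i^{1-2\mu}$ and $v_i=\rho^{-1}\max(1,n_i^\mu\sqrt{Z/n})$.

\begin{theorem}[Risk on random graphs]\label{thm:random}
If the $\Oi$ are independent uniform subsets of $[n]$ of sizes $n_i$, then $\Phi_\gamma(\Omega)\le(2+3\ln n)^{(1+\gamma)/2}V_\gamma$ with probability at least $1-n^{-2}$. Conversely, if $n_i\ge v_i$ for all $i$, then $\Phi_\gamma(\Omega)\ge V_\gamma/16$ for every graph with these task sizes.
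\end{theorem}

By H\"older's inequality, $(\sum_in_i^{1/3})^{3/2}\le\sqrt m\sum_in_i^{1/2}$, and the gap can be polynomial. If $m^{2/3}$ tasks have size $n$ and the others have size $n/m$, then $V_0=\Ocal(m\sqrt{d/\beta})$, while the corresponding factor in~\eqref{eq:old} is of order $m^{7/6}\sqrt{d/\beta}$.

\begin{remark}
The first terms of $V_0$ and $V_1$ do not appear in~\eqref{eq:old}, but they cannot be dropped. If $m$ and the $n_i$ are fixed and $n\to\infty$, the bounds~\eqref{eq:old} tend to zero, whereas $\Phi_\gamma\ge\sum_in_i^{-\gamma}$ by~\eqref{eq:floor}. So~\eqref{eq:old} needs a further condition. The step $\omega_i^2\le B$ in Lemma~A.4 of \citet{krichene2023} amounts to $n_i^{(1+\gamma)/2}\sum_kn_k^{(1-\gamma)/2}\ge n$ for all $i$. This condition gives $m\le\sqrt{m/n}\sum_in_i^{1/2}$ for $\gamma=0$ and $\sum_i1/n_i\le m^2/n$ for $\gamma=1$, and under it our theorems imply the rates~\eqref{eq:old}.
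\end{remark}

Finally, we determine what public task sizes are worth in the convex case.

\begin{theorem}[Trade-off without public counts]\label{thm:nocounts}
Let $\gamma=0$ and $A=\sqrt{1+\ln(2m)/d}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:loss}, a polynomial-time $\beta$-private algorithm that receives no size estimates has expected excess risk at most $CA\Lambda_0\Phi_0(\Omega)$ on every data set.
\item[(b)] For all $m,d,\beta$ there is an $n$ such that, for the loss of Theorem~\ref{thm:lower}, every $\beta$-private algorithm has expected excess risk at least $cA\Lambda_0\Phi_0(\Omega)$ on some data set, where $\Omega$ is the graph of that data set.
\end{enumerate}
\end{theorem}
In particular, when $d\ge\log m$, the minimax risk of every graph is attained up to a constant with no public information about the graph.

\section{Conclusion}
The quantity $\Phi_\gamma(\Omega)$ characterizes the cost of user-level privacy in multi-task convex minimization. One price rule gives both bounds: its noisy dynamics produce the algorithm, and its fixed point produces the hard instance.

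Two questions remain. For strongly convex losses our algorithm needs estimates of the task sizes, and we have not determined the best ratio without them. Also, the numbers of rounds were chosen to keep the proofs short; we have neither optimized them nor tested the method empirically.

\appendix
\section*{Appendix}
Appendix~\ref{app:proofs} contains the proofs for public task sizes and the lower bound for every graph. Appendix~\ref{app:nocounts} proves Theorem~\ref{thm:nocounts}.

\section{Proofs}\label{app:proofs}
\subsection{Theorem~\ref{thm:priv} (Privacy guarantee of Algorithm~\ref{alg:alloc})}
\begin{proof}
Fix the transcript before round $t$. This fixes $r^{(t)}$, and each $a_{ij}(r^{(t)})$ then depends only on $\Oj$. Divide coordinate $i$ of $\hat Q^{(t)}$ by $r_i^{(t)}$. Adding or removing user $j$ moves the mean of the resulting vector by squared norm $\sum_{i\in\Oj}(a_{ij}(r^{(t)})/r_i^{(t)})^2$. This is at most $\rho^2$, by~\eqref{eq:id} and $a_{ij}(r^{(t)})\le1$. The noise has variance $T/d$, so the round costs $\rho^2d/(2T)=\beta/(2T)$ and the transcript is $\beta/2$-private.

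The levels are nondecreasing in $t$. Hence the output satisfies
\[
(a_{ij}/r_i)^2\le\frac{a_{ij}}{r_i^2}\le\frac1T\sum_t\frac{a_{ij}(r^{(t)})}{(r_i^{(t)})^2},
\]
and~\eqref{eq:alloc} follows from~\eqref{eq:id}.
\end{proof}

\subsection{Theorem~\ref{thm:alloc} (Utility guarantee of Algorithm~\ref{alg:alloc})}
The following lemma charges the withheld mass to the benchmark and to the tasks whose level is still low.

\begin{lemma}\label{lem:charge}
For every feasible $u$ and every $r\in(0,\infty)^m$,
\[
\frac34\sum_ih_iQ_i(r)\le\sum_ih_iu_i+\sum_{i:\,r_i<2u_i}h_iQ_i(r).
\]
\end{lemma}
\begin{proof}
Let $F$ be the kept set for $u$, and split $\sum_{(i,j)\in\Omega}h_iq_{ij}$ into three parts. Pairs outside $F$ contribute at most $\sum_ih_iu_i$. Pairs in $F$ with $r_i<2u_i$ contribute at most the last sum in the statement. For a pair in $F$ with $r_i\ge2u_i$, \eqref{eq:id} gives $h_iq_{ij}\le p_j/r_i^2\le p_j/(4u_i^2)$. These pairs contribute at most $\frac14\sum_jp_j\rho^2$, which equals $\frac14\sum_ih_iQ_i(r)$ by~\eqref{eq:id}.
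\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Write $J(z)=\sum_i|z_i|^{1+\gamma}/\hat n_i^\gamma$, $\Delta_i=|\hat n_i-n_i|$ and $U=u/\kappa$. The constants $C_1,C_2,C_3$ below do not depend on $\kappa$. Define
\[
X_i^{(t)}=\frac1T\sum_{s\le t}Q_i(r^{(s)}),\qquad
M_i^{(t)}=\frac1{\sqrt{Td}}\sum_{s\le t}r_i^{(s)}\xi_i^{(s)},\qquad
N_i=1+\Delta_i+\max_{t\le T}|M_i^{(t)}|.
\]
Then $X_i^{(T)}=b_i$ and $S_i^{(t)}=X_i^{(t)}+\frac tT(\hat n_i-n_i)+M_i^{(t)}$. The increments of $X_i$ lie in $[0,1]$, because $n_i\le T$. Therefore, for $1\le t\le T$,
\begin{equation}\label{eq:track}
\kappa(X_i^{(t)}-N_i)\le r_i^{(t)}\le r_i\le1+\kappa(b_i+N_i)\le\kappa(U_i+b_i+N_i),
\end{equation}
where the last step uses $u_i\ge1$.

\emph{A bound for every realization of the noise.} Let $h_i^{(t)}=(r_i^{(t)}/\hat n_i)^\gamma$ and
\[
I_i=\frac1T\sum_th_i^{(t)}Q_i(r^{(t)})=\sum_th_i^{(t)}\big(X_i^{(t)}-X_i^{(t-1)}\big).
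\]
By the first inequality in~\eqref{eq:track},
\[
I_i\ge\frac{\kappa^\gamma}{\hat n_i^\gamma}\int_0^{(b_i-N_i)_+}z^\gamma\,dz\ge\frac{\kappa^\gamma}{2\hat n_i^\gamma}(b_i-N_i)_+^{1+\gamma}.
\]
The rounds with $r_i^{(t)}<2u_i$ form an initial segment, on which $X_i^{(t)}\le N_i+2U_i$ by~\eqref{eq:track}. They contribute at most $(2\kappa U_i/\hat n_i)^\gamma(N_i+2U_i)$ to $I_i$. Now average Lemma~\ref{lem:charge} over the rounds, bound $h_i^{(t)}u_i$ using~\eqref{eq:track} and $u_i\le U_i$, and divide by $\kappa^\gamma$. This gives
\[
\frac38J\big((b-N)_+\big)\le\sum_i\hat n_i^{-\gamma}\Big[(U_i+b_i+N_i)^\gamma U_i+2U_i^\gamma(N_i+2U_i)\Big].
\]
We also have $J(b)\le2J((b-N)_+)+2J(N)$. For $\gamma=0$, the right-hand side of the display does not involve $b$. For $\gamma=1$, we use $b_iU_i\le b_i^2/16+4U_i^2$ and move the resulting term $J(b)/3$ to the left. In both cases we obtain the first of the following bounds, and~\eqref{eq:track} then gives the second:
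\begin{equation}\label{eq:path}
J(b)\le C_1\big(J(U)+J(N)\big),\qquad J(r)\le C_2\,\kappa\,\big(J(U)+J(N)\big).
\end{equation}

\emph{Bounding the noise.} Realize the variables $\xi_i^{(t)}/\sqrt T$ as increments of independent Brownian motions on $[0,1]$. Then $M_i^{(t)}$ is the value at time $t/T$ of a stochastic integral whose total quadratic variation is $\frac1{Td}\sum_t(r_i^{(t)})^2\le r_i^2$. The Burkholder--Davis--Gundy inequality~\citep[Chapter~IV]{revuz1999} states that, for $k\in\{1,2\}$, a continuous martingale started at zero satisfies $\Exp\sup|M|^k\le C\Exp\langle M\rangle^{k/2}$. Taking $k=1+\gamma$ and using $u_i\ge1$,
\[
\Exp J(N)\le C_3\big(J(u)+J(\Delta)+\Exp J(r)\big).
\]
These expectations are finite, since $r^{(t)}$ has all moments by induction on $t$. Fix $\kappa=\min(1,1/(2C_2C_3))$. Substituting~\eqref{eq:path} and rearranging gives $\Exp J(N)\le2C_3(J(u)+J(\Delta))+J(U)$. Since $J(U)\le\kappa^{-2}J(u)$, the theorem follows from~\eqref{eq:path}.
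\end{proof}

\subsection{Theorem~\ref{thm:gd} (Privacy and utility guarantees of Algorithm~\ref{alg:gd})}
We use two standard bounds for $T$ steps of projected descent, with unbiased stochastic subgradients of second moment at most $G^2$. For a convex function and constant step $\eta$, the average iterate has expected error at most $\|\Ccal\|^2/(2\eta T)+\eta G^2/2$~\citep{nemirovski2009}. For a $\nu$-strongly convex function and steps $2/(\nu(t+1))$, the average with weights proportional to $t$ has expected error at most $2G^2/(\nu(T+1))$~\citep{lacoste2012}.

\begin{proof}
Fix the allocation transcript and the earlier noisy gradients. Each user's term in $g^{(t)}$ then depends only on her own data. By~\eqref{eq:alloc}, the vector $(g_i^{(t)}/(\Gamma r_i))_i$ is a Gaussian mechanism with sensitivity $\rho$ and variance $T/d$. The $T$ steps cost $\beta/2$, and composition gives $\beta$.

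For utility, let $\tilde L_i=\sum_ja_{ij}\ell(\cdot;x_{ij})$. The difference $L_i-\tilde L_i$ is $\Gamma b_i$-Lipschitz. The second moment of $g_i^{(t)}$ is at most $\Gamma^2(n^2+r_i^2T)\le2\Gamma^2r_i^2T$.

If $\gamma=0$, the expected error on $\tilde L_i$ is at most $\frac32\Lambda_0r_i$. Passing to $L_i$ adds at most $\Lambda_0b_i$.

If $\gamma=1$, strong monotonicity of the subgradients gives $\|\Ccal\|\le2\Gamma/\lambda$. When $b_i>n_i/2$, every point of $\Ccal$ has excess risk at most $2n_i\Lambda_1\le8\Lambda_1b_i^2/n_i$. Otherwise $\tilde L_i$ is $\nu$-strongly convex for $\nu=\lambda\hat n_i/4\in[\lambda n_i/8,\lambda n_i/2]$. Let $\tilde\theta$ minimize $\tilde L_i$ on $\Ccal$, and let $\delta=\tilde L_i(\hat\theta_i)-\tilde L_i(\tilde\theta)$. Then $\Exp\delta\le4\Gamma^2r_i^2/\nu$ and $\delta\ge\frac\nu2\|\hat\theta_i-\tilde\theta\|^2$. Therefore
\[
L_i(\hat\theta_i)-L_i(\theta_i^*)\le\delta-\frac\nu2\|\theta_i^*-\tilde\theta\|^2+\Gamma b_i\big(\|\hat\theta_i-\tilde\theta\|+\|\tilde\theta-\theta_i^*\|\big)\le2\delta+\frac{\Gamma^2b_i^2}\nu,
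\]
where we applied $\Gamma b_iz\le\nu z^2/2+\Gamma^2b_i^2/(2\nu)$ twice. Taking expectations completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:lower} (Lower bound for every graph)}
\begin{proof}
By rescaling, we may take $\Ccal$ to be the unit ball and use examples with $\|x\|\le1$. The loss is $-\ip\theta x$ for $\gamma=0$ and $\frac12\|\theta-x\|^2$ for $\gamma=1$. Let $R$ be the supremum of the expected excess risk over data sets with graph $\Omega$. We show that $\Phi_\gamma(\Omega)\le CR$.

Let $s_i=\sum_jx_{ij}$, and let $\Ecal_i$ be the excess risk of task $i$. For $\gamma=0$ and $s_i\neq0$,
\[
\Ecal_i=\|s_i\|-\ip{\hat\theta_i}{s_i}\ge\tfrac12\|s_i\|\,\big\|\hat\theta_i-s_i/\|s_i\|\big\|^2.
\]
For $\gamma=1$, $\Ecal_i=\frac{n_i}2\|\hat\theta_i-s_i/n_i\|^2$. Let $f_{ik}\in\{\pm1\}$ be the sign of coordinate $k$ of $\hat\theta_i$, with zero counted as positive. In both cases,
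\begin{equation}\label{eq:sign}
\Ecal_i\ge\frac1{2\|s_i\|^{1-\gamma}n_i^\gamma}\sum_{k=1}^ds_{ik}^2\,\ind{f_{ik}s_{ik}<0}.
\end{equation}

\emph{Step 1: every task has some error.} In each task $i$, give one user $j_i$ the example $\sigma_i\mathbf e_1$, with independent uniform signs $\sigma_i$. Set all other examples to zero. Fix $i$ and the other signs. Let $\tau$ be the probability that $f_{i1}=1$ when user $j_i$ is removed; it does not depend on $\sigma_i$. For output laws $P,P'$ on neighboring data sets, $D_2(P'\|P)\le2$ and Cauchy--Schwarz give $P(E)\ge e^{-2}P'(E)^2$ for every event $E$. So $f_{i1}\ne\sigma_i$ with probability at least $(\tau^2+(1-\tau)^2)/(2e^2)\ge1/(4e^2)$. By~\eqref{eq:sign},
\begin{equation}\label{eq:small}
\sum_in_i^{-\gamma}\le8e^2R.
\end{equation}

\emph{Step 2: a fixed point of the price rule.} Use~\eqref{eq:response} with $\hat n_i=n_i$. For a user with data, the sum defining $p_j$ is continuous in $(p_j,r)$ and decreases strictly to zero in $p_j$. Hence $p_j$ and $Q$ are continuous in $r$. By Brouwer's theorem on $\prod_i[1,n_i]$, there is an $r$ with
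\[
r_i=\max(1,Q_i(r))\qquad\text{for all }i.
\]
From now on $h,p,q,Q$ are evaluated at this $r$. The vector $2r$ is feasible with $F=\{(i,j):q_{ij}\le\frac12\}$. Indeed, task $i$ loses at most $2Q_i\le2r_i$ examples, and $\sum_{i\in F^j}(2r_i)^{-2}\le\sum_{i\in\Oj}a_{ij}(r)/r_i^2\le\rho^2$. Thus
\begin{equation}\label{eq:Y}
\Phi_\gamma(\Omega)\le4Y,\qquad\text{where }Y=\sum_ih_ir_i=\sum_i\frac{r_i^{1+\gamma}}{n_i^\gamma}.
\end{equation}
Let $\epsilon=1/30$, $H=\{i:r_i>30\}$ and $Y_H=\sum_{i\in H}h_ir_i$. For $i\in H$ we have $Q_i=r_i$. By~\eqref{eq:small}, $Y-Y_H\le900\sum_in_i^{-\gamma}\le CR$.

\emph{Step 3: the hard distribution.} Let $\phi$ be the density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $\psi(z)=-\phi'(z)/\phi(z)=\pi\tan(\pi z/2)$. For $z\sim\phi$,
\[
\Exp\psi(z)=0,\qquad\Exp|\psi(z)|=2,\qquad\Exp\psi(z)^2=\pi^2.
\]
We apply $\psi$ to vectors coordinatewise. For $i\notin H$ set $x_{ij}=0$. For $i\in H$, draw $v_i\in\Rbb^d$ and $\zeta_{ij}\in\Rbb^d$ ($j\in\Oi$), with all coordinates independent and of density $\phi$. Set
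\[
x_{ij}=\frac1{3\sqrt d}\big(\zeta_{ij}-\bar\zeta_i+\epsilon q_{ij}v_i\big),\qquad\bar\zeta_i=\frac1{n_i}\sum_{j\in\Oi}\zeta_{ij}.
\]
Then $\|x_{ij}\|\le1$. The $\zeta$ terms cancel in the sum, so $s_i=\epsilon r_iv_i/(3\sqrt d)$ and $\|s_i\|\le r_i$. By~\eqref{eq:sign},
\[
\Ecal_i\ge\frac{\epsilon^2h_ir_i}{18d}\sum_kv_{ik}^2\ind{f_{ik}v_{ik}<0}.
\]
By dominated convergence, there is a $C_0$ with $\Exp(|\psi(z)|-C_0z^2)_+\le\frac12$. Since $\psi(z)$ has the sign of $z$,
\[
\Exp[f_{ik}\psi(v_{ik})]=2-2\Exp\big[|\psi(v_{ik})|\ind{f_{ik}v_{ik}<0}\big]\ge1-2C_0\Exp\big[v_{ik}^2\ind{f_{ik}v_{ik}<0}\big].
\]
Combining the last two displays,
\begin{equation}\label{eq:acc}
\frac{36C_0}{\epsilon^2}R\ge Y_H-\frac1d\sum_{i\in H}h_ir_i\Exp\ip{f_i}{\psi(v_i)}.
\end{equation}

\emph{Step 4: one score per example.} For $i\in H$ and $j\in\Oi$, define
\[
W_{ij}=\psi(\zeta_{ij})-\sum_{l\in\Oi}\frac{q_{il}}{r_i}\psi(\zeta_{il})+\frac{\psi(v_i)}{\epsilon r_i}\in\Rbb^d.
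\]
The numbers $q_{il}/r_i$ are nonnegative and sum to one over $l$, and $\epsilon r_i>1$. Hence
\begin{equation}\label{eq:W}
\epsilon\sum_{j\in\Oi}q_{ij}W_{ij}=\psi(v_i),\qquad
\Exp W_{ijk}^2=\pi^2\Big[\sum_{l\in\Oi}\Big(\ind{l=j}-\frac{q_{il}}{r_i}\Big)^2+\frac1{\epsilon^2r_i^2}\Big]\le3\pi^2.
\end{equation}
Let $x^{-j}$ denote the data of all users other than $j$. We claim that $\Exp[W_{ijk}\mid x^{-j}]=0$. Consider the direction in which each $\zeta_{ilk}$ moves at speed $\ind{l=j}-q_{il}/r_i$ and $v_{ik}$ moves at speed $1/(\epsilon r_i)$. It leaves $\bar\zeta_i$ unchanged, and it leaves $x_{il}$ unchanged for every $l\ne j$. So any smooth function $\varphi(x^{-j})$ has derivative zero in this direction. The derivative of the joint log-density of $(\zeta,v)$ in this direction is $-W_{ijk}$. Since $\phi(\pm1)=0$, integration by parts gives $\Exp[W_{ijk}\varphi(x^{-j})]=0$, which proves the claim.

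The blocks $(v_{ik},(\zeta_{ilk})_l)$ are independent across pairs $(i,k)$, and each coordinate of $x^{-j}$ depends on at most one block. So for fixed $j$, the variables $W_{ijk}$ are also conditionally independent given $x^{-j}$.

\emph{Step 5: using privacy.} Fix $j$, and let
\[
Z_j(f)=\sum_{i\in H\cap\Oj}h_ir_iq_{ij}\ip{f_i}{W_{ij}}.
\]
Let $f'$ be the signs obtained by running the algorithm on $x^{-j}$. Given $x^{-j}$, it is independent of the scores. By Step~4,
\[
\Exp Z_j(f')=0,\qquad\Exp Z_j(f')^2\le3\pi^2d\sum_{i\in\Oj}(h_ir_iq_{ij})^2.
\]
By~\eqref{eq:id}, $h_ir_i^2q_{ij}\le p_j$, and so
\[
\sum_{i\in\Oj}(h_ir_iq_{ij})^2\le p_j\sum_{i\in\Oj}h_iq_{ij}=\frac d\beta\Big(\sum_{i\in\Oj}h_iq_{ij}\Big)^2.
\]
Given $(\zeta,v)$, the $\chi^2$ divergence of the law of $f$ from that of $f'$ is at most $e^{2\beta}-1\le7\beta$. The Cauchy--Schwarz and Jensen inequalities therefore give
\[
\Exp Z_j(f)\le\Exp Z_j(f')+\sqrt{7\beta\,\Exp Z_j(f')^2}\le15\,d\sum_{i\in\Oj}h_iq_{ij}.
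\]
Summing over $j$, and using~\eqref{eq:W} and $Q_i\le r_i$,
\[
\frac1d\sum_{i\in H}h_ir_i\Exp\ip{f_i}{\psi(v_i)}=\frac\epsilon d\sum_j\Exp Z_j(f)\le15\epsilon\sum_ih_iQ_i\le\frac Y2.
\]
Now~\eqref{eq:acc} gives $Y_H-Y/2\le CR$. Adding $Y-Y_H\le CR$ bounds $Y$ by a constant multiple of $R$, and~\eqref{eq:Y} completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:random} (Risk on random graphs)}
\begin{proof}
Let $\tilde v_i=\rho^{-1}n_i^\mu\sqrt{Z/n}$, so that $v_i=\max(1/\rho,\tilde v_i)$, and let $V=\sum_iv_i^{1+\gamma}/n_i^\gamma$. By definition, $V_\gamma=\sum_i(\rho^{-1-\gamma}+\tilde v_i^{1+\gamma})/n_i^\gamma$. Hence $V_\gamma/2\le V\le V_\gamma$.

For a fixed user $j$, the load $B_j=\sum_{i\in\Oj}(\rho v_i)^{-2}$ is a sum of independent variables in $[0,1]$. Its mean is at most $\sum_i(n_i/n)(\rho\tilde v_i)^{-2}=1$. So $\Exp e^{B_j}\le e^{e-1}$, and $\Pr(B_j>2+3\ln n)\le n^{-3}$. By a union bound, with probability at least $1-n^{-2}$ the vector $v\sqrt{2+3\ln n}$ is feasible with $F=\Omega$. This proves the upper bound.

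For the converse, let $u$ be feasible and let $I=\{i:u_i<v_i/2\}$. A task in $I$ has $u_i<n_i/2$, so it keeps at least $n_i/2$ examples. It follows that $u_i\ge1/\rho$, and so $v_i=\tilde v_i$. Adding the constraints of all users,
\[
n\rho^2\ge\sum_{i\in I}\frac{n_i}{2u_i^2}\ge2\sum_{i\in I}\frac{n_i}{\tilde v_i^2}=\frac{2n\rho^2}Z\sum_{i\in I}n_i^{1-2\mu}.
\]
Thus $\sum_{i\in I}n_i^{1-2\mu}\le Z/2$. By the choice of $\mu$, $\tilde v_i^{1+\gamma}/n_i^\gamma$ is proportional to $n_i^{1-2\mu}$. So the tasks in $I$ contribute at most half of $V$. The other tasks give $\sum_iu_i^{1+\gamma}/n_i^\gamma\ge V/8\ge V_\gamma/16$.
\end{proof}

\section{Utility analysis without public counts}\label{app:nocounts}
Here $\gamma=0$, so $h_i=1$ and the rule~\eqref{eq:response} needs no task sizes. We can no longer measure $Q_i$. We replace it by a signal of low sensitivity,
\[
G_i(r)=\sum_{j\in\Oi}G_{ij},\qquad G_{ij}=p_jw_{ij}^3,\qquad w_{ij}=(p_j+r_i^2)^{-1/2}.
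\]
Note that $q_{ij}=p_jw_{ij}^2$, $G_{ij}=q_{ij}w_{ij}$ and $\sum_{i\in\Oj}w_{ij}^2\le\rho^2$. Hence $G(r)$ has $L_2$ sensitivity at most $\rho$, and $0\le G_i(r)\le n$.

\begin{lemma}\label{lem:signal}
For every feasible $u$ and every $r\in(0,\infty)^m$, \ $\|Q(r)\|_1\le3\|u\|_1+\ip{G(r)}{2u-r}$.
\end{lemma}
\begin{proof}
By the AM--GM inequality, $2w_{ij}^3u_i\ge3w_{ij}^2-u_i^{-2}$. Multiply by $p_j$, sum over $i\in F^j$, and use $p_j\rho^2=\sum_{i\in\Oj}q_{ij}$:
\[
2\sum_{i\in\Oj}G_{ij}u_i\ge3\sum_{i\in F^j}q_{ij}-p_j\rho^2\ge2\sum_{i\in\Oj}q_{ij}-3|\Oj\setminus F^j|.
\]
Also $G_{ij}r_i\le q_{ij}$, since $w_{ij}r_i\le1$. Subtract, sum over $j$, and use $|\Omega\setminus F|\le\|u\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nocounts}(a)]
We update the levels by exponentiated gradient~\citep{kivinen1997}. Let $T=\lceil4d(n+A)^2\rceil$, $\eta=Ad/T$ and $r_i^{(1)}=r_0=1/(m\rho)$. For $t\le T$, write $G^{(t)}=G(r^{(t)})$, release $\hat G^{(t)}=G^{(t)}+\sqrt{T/d}\,\xi^{(t)}$ with $\xi^{(t)}\sim\mathcal N(0,I_m)$, and set
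\[
r_i^{(t+1)}=r_i^{(t)}\exp\big(\eta(\hat G_i^{(t)}-A)\big).
\]
Let $\bar r,\bar a,\bar Q$ be the averages of $r^{(t)},a(r^{(t)}),Q(r^{(t)})$ over $t\le T$. We run Algorithm~\ref{alg:gd} with $r_i=\max(1,\bar r_i)$ and $a_{ij}=\bar a_{ij}^2$.

\emph{Privacy.} Each round costs $\beta/(2T)$. The function $(a,r)\mapsto a^3/r^2$ is convex, being the perspective of $a^3$. Therefore
\[
(a_{ij}/r_i)^2\le\frac{\bar a_{ij}^3}{\bar r_i^2}\le\frac1T\sum_t\frac{a_{ij}(r^{(t)})}{(r_i^{(t)})^2}.
\]
By~\eqref{eq:id}, the procedure allocates privately, and Theorem~\ref{thm:gd} applies.

\emph{Utility.} We have $b_i\le2\bar Q_i$, and $m\le\Phi_0(\Omega)$ by~\eqref{eq:floor}. So it suffices to bound $\Exp[\|\bar Q\|_1+\|\bar r\|_1]$. Let $u^*$ attain $\Phi_0(\Omega)$, and put $u_i=\min(\sqrt2u_i^*,\sqrt{2m}/\rho)$. This vector is feasible: keep all examples of the tasks where the cap applies, and note that capped and uncapped tasks each use at most $\rho^2/2$ of any user's budget.

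The exponent in the update is conditionally Gaussian, with variance $\eta^2T/d=\eta A$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\eta(n+A)^2\le A/4$,
\[
\Exp[r_i^{(t+1)}\mid r^{(t)}]=r_i^{(t)}e^{\eta(G_i^{(t)}-A/2)}\le r_i^{(t)}\big(1+\eta(G_i^{(t)}-A/4)\big).
\]
Summing this inequality, and separately summing the logarithms of the updates, gives
\[
\eta\sum_t\Exp\Big[\frac A4\|r^{(t)}\|_1-\ip{G^{(t)}}{r^{(t)}}\Big]\le\frac1\rho-\Exp\|r^{(T+1)}\|_1,\qquad
\eta\sum_t\Exp G_i^{(t)}=\eta TA+\Exp\ln\frac{r_i^{(T+1)}}{r_0}.
\]
Combine these with Lemma~\ref{lem:signal}, and divide by $\eta T=Ad$:
\[
\Exp\Big[\|\bar Q\|_1+\frac A4\|\bar r\|_1\Big]\le(2A+3)\|u\|_1+\frac1{Ad}\Big(\frac1\rho+\sum_i\Exp\Big[2u_i\ln\frac{r_i^{(T+1)}}{r_0}-r_i^{(T+1)}\Big]\Big).
\]
For every $z>0$, we have $2u_i\ln(z/r_0)-z\le2u_i\ln(2u_i/r_0)\le3u_i\ln(2m)$. Since $\ln(2m)/d\le A^2$, the right-hand side is at most $8A\|u\|_1+1/\rho\le12A\Phi_0(\Omega)+1/\rho$.

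If some $n_i\ge1/\rho$, then $1/\rho\le\Phi_0(\Omega)$ by~\eqref{eq:floor}, and we are done. Otherwise~\eqref{eq:floor} gives $\Phi_0(\Omega)\ge|\Omega|$, and every output has excess risk at most $\Lambda_0|\Omega|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nocounts}(b)]
If $m$ is bounded by a constant or $d\ge\ln(2m)$, then $A=\Ocal(1)$ and Theorem~\ref{thm:lower} suffices. So let $m$ be large and $d<\ln(2m)$. We use the loss $-\ip\theta x$ on the unit ball. Set
\[
k=\lfloor m^{2/3}\rfloor,\qquad B=\lfloor m/k\rfloor,\qquad K=\Big\lfloor\tfrac14\sqrt{k\ln(B)/\beta}\Big\rfloor,\qquad n=(m+2)K.
\]
In the data set $D_\emptyset$, each task has $K$ users of its own, with example $-\mathbf e_1$. Fix $k$ disjoint blocks of $B$ tasks, and let $S$ contain one independent uniform task from each block. The data set $D_S$ adds $2K$ users, each of whom gives the example $\mathbf e_1$ to every task in $S$. For its graph $\Omega_S$, the vector equal to $\sqrt k/\rho$ on $S$ and $1/\rho$ elsewhere is feasible. So $\Phi_0(\Omega_S)\le2m/\rho$.

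Let $\hat S=\{i:\hat\theta_{i1}>0\}$. On $D_S$, the examples of a task sum to $K\mathbf e_1$ if it is in $S$ and to $-K\mathbf e_1$ otherwise. The excess risk is thus at least $K|S\triangle\hat S|$. Put $\Psi=|S\cap\hat S|\ln B-|\hat S|$. If $\hat S$ is computed from $D_\emptyset$, it is independent of $S$. Writing $t_l$ for the number of its elements in block $l$, we then have
\[
\Exp[e^\Psi\mid\hat S]=e^{-|\hat S|}\prod_{l=1}^k\Big(1+\frac{(B-1)t_l}B\Big)\le1.
\]
Now let $\hat S$ be computed from $D_S$. The inequality $\Exp_P\Psi\le\mathrm{KL}(P\|P')+\ln\Exp_{P'}e^\Psi$ and group privacy give $\Exp\Psi\le4K^2\beta\le\frac k4\ln B$. If $\Exp|S\triangle\hat S|\le k/2$, we would have $\Exp\Psi\ge\frac k2\ln B-\frac{3k}2$, which is a contradiction once $\ln B>6$. Hence, for some $S$, the expected excess risk on $D_S$ is at least
\[
\frac{Kk}2\ge c\,m\sqrt{\frac{\ln(2m)}\beta}\ge\frac c2\sqrt{\frac{\ln(2m)}d}\;\Phi_0(\Omega_S)\ge\frac c4A\,\Phi_0(\Omega_S).\qedhere
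\]
\end{proof}

\end{document}
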